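# The Price of Hard Bounds in Active Learning on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, how many queries a constructive active learner needs in order to label a random pool of data. The classifiers are hemispheres, the labels are noise-free, and the pool consists of $N\ge n$ independent uniform points on the unit sphere of $\mathbb R^n$. As $n\to\infty$, for all but an exponentially small fraction of pools, finding every label with failure probability at most $\delta\in[0,1/2]$ takes

$$(1+o(1))\,\min\Big\{N,\ \ n\log_2\frac Nn+\frac n2\log_2\min\Big\{n,\ln\frac n\delta\Big\}\Big\}$$

queries. Counting the possible labelings accounts only for the first summand. The second is the cost of the guarantee. For a pool of size $\frac12 n\log_2 n$, a learner that never errs needs almost as many queries as there are points, although the labeling carries only $O(n\log\log n)$ bits. For pools of size proportional to $n$, almost $N$ queries are needed even with failure probability $1/2$. The information-theoretic bound for point location by linear decision trees can therefore be too small by an unbounded factor. We obtain a corresponding formula for deterministic learners that may mislabel up to $n^{0.9}$ points.

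**Keywords:** active learning, hard error bounds, version space, point location, linear decision trees

## 1. Introduction

An active learner chooses the points whose labels it pays for. A constructive learner has the most freedom, since it may ask about any point of the data space. Given a large unlabeled pool, it should be able to buy a few well-placed labels and deduce the rest.

The saving depends on the guarantee that is required. Many analyses, such as that of Freund et al. (1997), bound the error with high probability. Henrich and Obermayer (2008) asked for hard bounds, which hold in every run and for every true classifier. They obtained such bounds for hemisphere classifiers by subdividing a spherical simplex, and they raised the problem of reducing a hard bound at the best possible rate. Their distinction between the two kinds of guarantee leads to our question: *How many queries does a hard bound cost, and how many are saved by settling for a bound in probability?*

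For a finite pool, this is a question about point location. Each of the $N$ pool points defines a hyperplane in the space $\mathbb R^n$ of classifiers, and the learner must find the cell that contains the true classifier by means of linear tests. Upper bounds for arbitrary pools were given by Meiser (1993) and Ezra and Sharir (2019), among others. Hopkins et al. (2020) achieve $O(n\log^2 n\,\log(N/\delta))$ queries with failure probability $\delta$. Their error-free learner uses $O(n\log^2 n\,\log N)+n^{1+o(1)}$ queries in expectation.

These results are measured against the logarithm of the number of cells, which is at most $n\log_2(eN/n)+1$. Classical lower bounds for linear decision trees rest on counting cells or faces, or on volumes and topological invariants (Dobkin and Lipton, 1978; Yao and Rivest, 1980; Björner et al., 1992). If arbitrary polynomial tests are allowed, the counting bound is attained up to a constant factor (Grigoriev, 2000). We know of no earlier family of hyperplane arrangements for which point location by linear tests was shown to exceed it by more than a constant factor.

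We show that uniformly random pools form such a family, and we determine their query complexity including the leading constant. The obstruction is geometric. After $m$ queries the version space has at most $m$ facets. If it determines the labels of substantially more than $m$ random points, it must have very small volume, and so many different version spaces are needed to cover the sphere.

The proof uses a comparison between the number of descriptions and their probability, in the spirit of the random polytopes of Gluskin (1981) and of matrix rigidity (Valiant, 1977). To treat learners that may fail, we smooth the version space by noisy observations, as in localization arguments (Eldan, 2013). We then move the true classifier within a variant of the Dikin ellipsoid (see Kannan and Narayanan, 2012).

Section 2 states the result and Section 3 gives the learning algorithm. Section 4 contains the volume estimate on which the lower bounds rest. It is applied to hard bounds in Section 5 and to bounds in probability in Section 6. Section 7 completes the proof and draws the consequences. The appendices contain the estimates for random pools and the standard facts that we use.

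## 2. A Geometric Setup for Labeling a Pool

A vector $u\in\mathbb R^n\setminus\{0\}$ defines the hemisphere classifier $c_u$, with $c_u(x)=1$ if $\langle x,u\rangle\ge0$ and $c_u(x)=0$ otherwise. The learner knows the pool $x_1,\dots,x_N\in S^{n-1}$ but not $u$. It may adaptively query $c_u$ at arbitrary points, and it finally returns a labeling $c$ of the pool. Its generalization error for the uniform distribution on the pool is

$$d^G(c,c_u)=\frac1N\,\#\{i: c(x_i)\ne c_u(x_i)\}.$$

Computation is free. A deterministic learner is a decision tree, and a randomized learner is a probability distribution on such trees.

We consider two kinds of guarantee and attach a number $p$ to each.

- **Hard guarantee.** An integer $0\le r\le n^{0.9}$ is given. The learner is deterministic, and $d^G(c,c_u)\le r/N$ for every $u$. We put $p=n/(r+1)$.
- **Guarantee in probability.** A number $0\le\delta\le1/2$ is given. The learner may be randomized, and for every $u$ it achieves $d^G(c,c_u)=0$ with probability at least $1-\delta$. We put $p=\min\{n,\ln(n/\delta)\}$, which is $n$ for $\delta=0$.

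Let $Q$ be the smallest worst-case number of queries with which the guarantee can be met, and put

$$\Lambda=\log_2\frac{N\sqrt p}{n}.$$

**Theorem 1** *There are absolute constants $C$ and $n_0$ with the following property. Let $N\ge n\ge n_0$, and draw $N$ pool points independently and uniformly from $S^{n-1}$. With probability at least $1-e^{-n/3}$, simultaneously for all the guarantees above,*

$$\Big(1-\frac{C\ln\Lambda}{\Lambda}-\frac{C}{n^{1/10}}\Big)\min\{N,n\Lambda\}\ \le\ Q\ \le\ \min\{N,\ n\Lambda+Cn\sqrt\Lambda\}.$$

For large $n$ we have $\ln n\le p\le n$, so $\Lambda\ge\frac12\log_2\ln n$. Hence $Q=(1+o(1))\min\{N,n\Lambda\}$ as $n\to\infty$, uniformly in $N$ and in the guarantee.

Throughout, $n$ is sufficiently large and $C$ denotes absolute constants that may change from line to line. Labels depend only on directions, so we take the $x_i$ to be independent standard Gaussian vectors. Let $X$ be the matrix with these rows, and $X_J$ its submatrix with row set $J$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and set

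$$\lambda=\ln(eN/n),\qquad \tau=\frac nN\,e^{-\sqrt\lambda}.$$

Note that $1\le\lambda\le2\Lambda$. The next proposition, proved in Appendix A, lists the properties of the pool that we need.

**Proposition 2** *There is an absolute constant $c_0>0$ such that, with probability at least $1-e^{-n/3}$, the pool is in general position and satisfies the following.*

*(R1) $\|X_J\|\le4\sqrt{n\lambda}$ whenever $|J|\le n$, where $\|\cdot\|$ is the operator norm.*

*(R2) For every $w\ne0$, at most $7n\sqrt\lambda$ indices satisfy $|\langle x_i,w\rangle|\le\tau|w|$.*

*(R3) For every $w$ and every integer $L$ with $\min\{N,6n\lambda\}\le L\le N$, the $L$ smallest of the numbers $|\langle x_i,w\rangle|$ have sum at most $15L^2|w|/N$.*

*(R4) Suppose $N\le2^{n^{1/4}}$. Let $k,m$ be positive integers and $J$ an index set with $n^{0.9}\le k\le n$ and $m+2k\le|J|\le n^{1.3}$. Let $B\in\mathbb Z^{J\times m}$ satisfy $\sum_{i,j}|B_{ij}|\le k^2/\ln n$, and let $Y\in\mathbb R^{m\times n}$ be arbitrary. Then the matrix $Z$ formed by the first $k$ columns of $X_J-BY$ satisfies*

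$$\det(Z^{\mathsf T}Z)\ge(c_0k)^k.$$

We fix such a pool. All later probabilities refer to the learner, to the true classifier, or to auxiliary random variables.

## 3. Subdivision of the Coordinates

The upper bound comes from a simple algorithm. It estimates $u$ by bisection, and then asks directly about the pool points that lie close to the estimated decision boundary. Reducing halfspace learning to one-dimensional searches is a familiar device (see Chen et al., 2017). The random shifts below are the usual dither of quantization theory (Schuchman, 1964).

**Definition 3 (Coordinate algorithm)** *Let $b=\lceil\log_2(8\lambda\sqrt p/\tau)\rceil$.*

1. *Query the basis vectors $e_1,\dots,e_n$. This gives $\sigma\in\{-1,1\}^n$ with $\sigma_ju_j=|u_j|$. Regard $u$ as scaled so that $\langle\sigma,u\rangle=n$. A query in direction $\sigma_je_j-(a/n)\sigma$ now decides whether $|u_j|\ge a$.*
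2. *For each $j$, try $a=1,2,\dots$ until the answer is negative.*
3. *Choose independent uniform shifts $\xi_j\in[0,1)$. By bisection, find the half-open cell of the grid $2^{-b}(\mathbb Z+\xi_j)$ that contains $|u_j|$. Let $\hat u_j$ be $\sigma_j$ times its midpoint.*
4. *Query every pool point with $|\langle x_i,\hat u\rangle|\le\tau|\hat u|$. Label the other pool points by $c_{\hat u}$.*

*For a hard guarantee, and whenever $p=n$, use $\xi_j=0$ instead of random shifts.*

**Proposition 4** *The coordinate algorithm meets the guarantee with at most $n\Lambda+Cn\sqrt\lambda$ queries.*

**Proof** The four steps use at most $n$, $2n$, $n(b+1)$ and $7n\sqrt\lambda$ queries, the last by (R2). Since $b\le\Lambda+C\sqrt\lambda$, the count follows.

We have $|u|\ge\sqrt n$ and $|u-\hat u|\le2^{-b-1}\sqrt n$, so $|\hat u|\ge\sqrt n/2$. A wrongly labeled point must therefore satisfy

$$|\langle x_i,u-\hat u\rangle|>\tau\sqrt n/2.\tag{1}$$

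If this holds for $r+1$ points, (R1) gives $(r+1)\tau^2n/4<4\lambda n^24^{-b}$. For $p=n/(r+1)$ this says $\tau^24^b<16\lambda p$, contrary to the choice of $b$. This proves the hard guarantee and, with $r=0$, every guarantee with $p=n$.

In the remaining case $p=\ln(n/\delta)$. The coordinates of $u-\hat u$ are independent and uniform on centered intervals of length $2^{-b}$. By Hoeffding's inequality and $|x_i|^2\le16n\lambda$, the event (1) has probability at most

$$2\exp\Big(-\frac{\tau^24^b}{32\lambda}\Big)\le2e^{-2\lambda p}\le2e^{-\lambda-p}\le\frac\delta N.$$

A union bound over the pool finishes the proof. ■

Querying the whole pool is always possible, so the upper bound of Theorem 1 follows.

## 4. Version Spaces with Few Facets

In Sections 4–6 we assume $N\le2^{n^{1/4}}$, so that $\Lambda\le n^{1/4}$. Larger pools will be handled by counting.

**Parameters.** Put

$$k=\min\{n,\lfloor N/\Lambda\rfloor\},\qquad L=\min\{N,\lceil12n\Lambda\rceil\},\qquad t=\frac{15L^2\sqrt n}{Nk}.$$

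If $k<n$, then $N<n\Lambda$. In that case $\Lambda<\log_2\Lambda+\frac12\log_2n$, and hence $\Lambda\le\log_2n$. It follows that in all cases

$$\frac{n}{2\log_2n}\le k\le n,\qquad k\Lambda\le\min\{N,n\Lambda\}\le(k+1)\Lambda,\qquad k\Lambda\le L\le n^{1.3}.\tag{2}$$

We write $A\lesssim A'$ if $A\le\Lambda^CA'$ for an absolute constant $C$. The numbers $n$, $k$ and $L$ agree up to such factors. Consequently

$$\frac{t^2}{np}\lesssim\frac{n^2}{N^2p}=4^{-\Lambda}.\tag{3}$$

If $p>n^{0.05}$, then $\ln n\le C\Lambda$, that is, $\ln n\lesssim1$. This covers every hard guarantee. If $p\le n^{0.05}$, then $\ln^3n\le n/p$. So for all guarantees

$$\ln^3n\lesssim n/p.\tag{4}$$

**Centers of mass.** Let $V$ be a nonempty open convex cone, let $u$ have law $\gamma(\cdot\mid V)$, and put $w=\mathbb Eu$. Conditioning on a cone does not change the law of $|u|$. Thus $\mathbb E|u|^2=n$ and $|w|\le\sqrt n$. By (R3), the $L$ smallest numbers $|\langle x_i,w\rangle|$ have sum at most $kt$. At most $k$ of them exceed $t$, so there is an index set $I$ with

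$$L-k\le|I|\le L,\qquad|\langle x_i,w\rangle|\le t\quad(i\in I).\tag{5}$$

**The volume estimate.** We will express most of these pool points through the facet normals of a version space, with small coefficients. The next proposition converts such an expression into a bound on volume. The constant implicit in its conclusion depends only on those in its hypotheses.

**Proposition 5** *Let $\gamma(V)>0$, and let $u$ have law $\gamma(\cdot\mid V)$. Let $H=\sum_l\omega_lv_lv_l^{\mathsf T}$ be a finite sum with $\omega_l\ge0$ and*

$$\sum_l\mathbb E|\langle v_l,u\rangle|\lesssim n,\qquad\sum_l\omega_l^{1/8}\lesssim n.$$

*Let $h_1,\dots,h_m$ satisfy $\sum_jh_jh_j^{\mathsf T}\preceq H$, and let $m+2k\le|J|\le L$. Suppose that, for some $\alpha>0$, $\beta\ge0$ and all $i\in J$,*

$$x_i=\sum_{j=1}^ma_{ij}h_j+H^{1/2}g_i,\qquad\sum_j|a_{ij}|\le\alpha,\qquad|g_i|\le\beta.$$

*Then*

$$\gamma(V)^{2/k}\lesssim\frac{\alpha^2\ln n+n\beta^2}{n^2}.$$

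**Proof** We first bound the product $\Pi$ of the $k$ largest eigenvalues of $H$. Put $S=\sum_l\mathbb E|\langle v_l,u\rangle|$. For a set $D$ of $k$ indices, let $\Delta_D^2$ be the Gram determinant of $(v_l)_{l\in D}$. If $\Delta_D>0$, the corresponding $k$ linear forms have joint density at most $1/\Delta_D$ under $\gamma$. Markov's inequality and the formula for the volume of an $\ell_1$-ball give

$$\frac{\gamma(V)}2\le\gamma\Big\{z:\sum_{l\in D}|\langle v_l,z\rangle|\le2S\Big\}\le\frac{(4S)^k}{k!\,\Delta_D}.$$

Hence $(\Delta_D\gamma(V))^{1/k}\lesssim1$. The $k$th elementary symmetric function of the eigenvalues of $H$ is $\sum_D\Delta_D^2\prod_{l\in D}\omega_l$, by the Cauchy–Binet formula. Moreover,

$$\sum_D\prod_{l\in D}\omega_l\le\Big(\sum_D\prod_{l\in D}\omega_l^{1/8}\Big)^8\le\Big(\frac{(\sum_l\omega_l^{1/8})^k}{k!}\Big)^8.$$

It follows that

$$\Pi^{1/k}\lesssim\gamma(V)^{-2/k}.\tag{6}$$

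Next we round the coefficients. Put $s=L\alpha(\ln n)/k^2$, and let $B_{ij}$ be $a_{ij}/s$ rounded toward zero. Then $\sum|B_{ij}|\le k^2/\ln n$. The remainders $\tilde a_{ij}=a_{ij}-sB_{ij}$ satisfy $|\tilde a_{ij}|\le\min\{s,|a_{ij}|\}$, so

$$\sum_{i,j}\tilde a_{ij}^2\le sL\alpha\lesssim\alpha^2\ln n.$$

Write $|\tilde a_i|$ for the Euclidean norm of the $i$th row. For every $z$, Cauchy–Schwarz gives $\langle\sum_j\tilde a_{ij}h_j,z\rangle\le|\tilde a_i|\,|H^{1/2}z|$. Therefore $\sum_j\tilde a_{ij}h_j=H^{1/2}g_i'$ for some $g_i'$ with $|g_i'|\le|\tilde a_i|$.

Let $Y$ have rows $sh_j$, and let $W$ have rows $g_i+g_i'$. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$X_J-BY=WH^{1/2},\qquad\|W\|_F^2\lesssim\alpha^2\ln n+n\beta^2.$$

Let $Z$ consist of the first $k$ columns of this matrix. By (R4) and the singular value inequality of Appendix B,

$$c_0k\le\det(Z^{\mathsf T}Z)^{1/k}\le\frac{\|W\|_F^2}{k}\,\Pi^{1/k}.$$

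Inserting (6) proves the claim. ■

## 5. Hard Bounds

Up to a null set, the version space after $m$ queries is an open cone

$$K=\{u:\langle q_j,u\rangle>0\text{ for }j=1,\dots,m\},\tag{7}$$

where $q_j$ is the $j$th query point or its negative. A hard guarantee makes all classifiers in $K$ agree on nearly the whole pool.

**Proposition 6** *Consider a hard guarantee with parameter $r$. Let $K$ be as in (7), with $1\le m\le L-5k$. If a single labeling differs from every $c_u$, $u\in K$, on at most $r$ pool points, then $\gamma(K)^{1/k}\lesssim2^{-\Lambda}$.*

**Proof** Assume that $K$ is nonempty. Take $w$ and $I$ as in (5) for $V=K$, and scale the $q_j$ so that $\langle q_j,w\rangle=1$.

Suppose $|\langle q_j,z\rangle|<1$ for all $j$. Then $w+z$ and $w-z$ both lie in $K$. They disagree on each $i\in I$ with $|\langle x_i,z\rangle|>t$, so there are at most $2r$ such indices.

Put $R=8(r+1)$ and $\rho=2\sqrt{R\ln n}$. Call $i\in I$ *exceptional* if there is a vector $z_i$ with

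$$\max_j|\langle q_j,z_i\rangle|\le1/\rho,\qquad\langle x_i,z_i\rangle>t.$$

Suppose that there are $R$ exceptional indices. Form $z=\sum_i\pm z_i$ over these indices, with independent uniform signs. By Hoeffding's inequality,

$$\mathbb P\big(\max_j|\langle q_j,z\rangle|\ge1\big)\le2mn^{-2}<1/3.$$

For each of the $R$ indices, at least one of the two signs of $z_i$ gives $|\langle x_i,z\rangle|>t$, whatever the other signs are. The expected number of them with this property is thus at least $R/2$. With probability at least $1/3$, the number is at least $R/4>2r$. Some choice of signs then contradicts the preceding paragraph.

So fewer than $R\le k$ indices are exceptional. The others form a set $J$ with $|J|\ge L-2k\ge m+2k$. By polarity, each $x_i$ with $i\in J$ can be written as

$$x_i=\sum_ja_{ij}q_j,\qquad\sum_j|a_{ij}|\le\rho t.$$

Apply Proposition 5 with $v_j=h_j=q_j$, $\omega_j=1$, $\alpha=\rho t$ and $\beta=0$. Its hypotheses hold because $\mathbb E|\langle q_j,u\rangle|=1$. Using $\ln n\lesssim1$ and (3), we obtain

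$$\gamma(K)^{2/k}\lesssim\frac{(r+1)t^2}{n^2}=\frac{t^2}{np}\lesssim4^{-\Lambda}.\qquad■$$

## 6. Extension to Bounds in Probability

If the learner may fail, one classifier in $K$ with a wrong label gives no contradiction. We need a set of such classifiers with substantial measure. We produce it by translating classifiers that are labeled correctly, after smoothing the density at the facets of $K$.

**Proposition 7** *Consider a guarantee in probability with parameter $\delta$. Let $K$ be as in (7), with $1\le m\le L-5k$. For $y\in\{-1,1\}^N$, put*

$$V=\{u\in K:y_i\langle x_i,u\rangle>0\text{ for all }i\}.$$

*If $\gamma(K\setminus V)\le4\delta\,\gamma(V)$, then $\gamma(V)^{1/k}\lesssim2^{-\Lambda}$.*

**Proof** Assume that $V$ is nonempty, and let $u$ have law $\gamma(\cdot\mid V)$. Take $w$ and $I$ as in (5), and scale the $q_j$ so that $\langle q_j,w\rangle=1$. Since the labels are constant on $V$,

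$$\mathbb E|\langle x_i,u\rangle|=|\langle x_i,w\rangle|\le t\qquad(i\in I).\tag{8}$$

Each $s_j=\langle q_j,u\rangle$ is a positive log-concave random variable with mean one. Hence $\mathbb Es_j^{-1/2}\le2$ (Appendix B). The proof now has four steps.

*1. Smoothing.* Let $\psi(s)$ be the multiple of $e^{-s-1/s}$ for which $\psi(s)/s$ is a probability density on $(0,\infty)$. Let $\zeta_1,\dots,\zeta_m$ be independent with this density, and independent of $u$. Put $\theta_j=s_j/\zeta_j$. Given $u$, the variable $\theta_j$ has density $\psi(s_j/\theta_j)/\theta_j$.

Let $\varphi$ be the density of $\gamma$. For $\theta\in(0,\infty)^m$ define

$$f_\theta(v)=\varphi(v)\prod_{j=1}^m\frac{\psi(\langle q_j,v\rangle/\theta_j)}{\theta_j}\quad(v\in K),\qquad f_\theta(v)=0\quad(v\notin K),$$

and put

$$M_+(\theta)=\int_Vf_\theta,\qquad M_-(\theta)=\int_{K\setminus V}f_\theta.$$

Then $\theta$ has density $M_+/\gamma(V)$. Given $\theta$, the vector $u$ has density $f_\theta\mathbf 1_V/M_+(\theta)$. Since $\int f_\theta(v)\,d\theta=\varphi(v)$ on $K$,

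$$\mathbb E\,\frac{M_-(\theta)}{M_+(\theta)}=\frac{\gamma(K\setminus V)}{\gamma(V)}\le4\delta.$$

*2. Choice of $\theta$.* Put

$$\kappa=\frac1{8\ln n},\qquad D_j=1+\mathbb E[\zeta_j^{-3}\mid\theta],\qquad\omega_j=\frac{3D_j}{\theta_j^2}=\frac{3D_j\zeta_j^2}{s_j^2}.$$

All positive and negative moments of $\zeta_j$ are finite, and so is $\mathbb Ee^{1/(2\zeta_j)}$. Thus

$$\mathbb P(\min_j\zeta_j<2\kappa)\le Cmn^{-2}\le1/20.$$

By Cauchy–Schwarz and the independence of $\zeta_j$ and $s_j$,

$$\mathbb E\omega_j^{1/8}\le3^{1/8}\big(\mathbb ED_j^{1/4}\big)^{1/2}\big(\mathbb E\zeta_j^{1/2}\,\mathbb Es_j^{-1/2}\big)^{1/2}\le C.$$

By Markov's inequality, each of the following conditions fails with probability at most $1/5$:

- (a) $M_-\le20\delta M_+$;
- (b) $\mathbb P(\min_j\zeta_j<2\kappa\mid\theta)\le1/4$;
- (c) $\sum_j\omega_j^{1/8}\le Cm$;
- (d) $\sum_{i\in I}\mathbb E[\,|\langle x_i,u\rangle|\mid\theta]\le5Lt$.

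Fix a $\theta$ that satisfies all four. Write $f=f_\theta$ and $h_j=q_j/\theta_j$, so that now $\zeta_j=\langle h_j,u\rangle$. Put $t'=5Lt/k\ge t$. By (d), removing at most $k$ indices from $I$ leaves a set $I'$ on which $\mathbb E[\,|\langle x_i,u\rangle|\mid\theta]\le t'$.

*3. Translations.* Define

$$H=\mathrm{Id}+\sum_{j=1}^m\omega_jq_jq_j^{\mathsf T}+\frac1{t^2}\sum_{i\in I}x_ix_i^{\mathsf T},$$

$$T=\{z:z^{\mathsf T}Hz\le p/16\}\cap\{z:\max_j|\langle h_j,z\rangle|\le\kappa\}.$$

Call $i\in I'$ *exceptional* if $\max_{z\in T}|\langle x_i,z\rangle|>5t'$. We claim that at most $k$ indices are exceptional.

Let $z\in T$, and let $u\in V$ satisfy $\zeta_j\ge2\kappa$ for all $j$. Then $u\pm z\in K$. For $|a|\le\zeta/2$ we have

$$\frac1{\zeta+a}+\frac1{\zeta-a}-\frac2\zeta=\frac{2a^2}{\zeta(\zeta^2-a^2)}\le\frac{3a^2}{\zeta^3}.$$

The definition of $f$ therefore gives

$$f(u+z)f(u-z)\ge e^{-\Psi(u,z)}f(u)^2,\qquad\Psi(u,z)=|z|^2+3\sum_j\frac{\langle h_j,z\rangle^2}{\zeta_j^3}.\tag{9}$$

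The function $\Psi(\cdot,z)$ is defined on all of $V$. By the choice of the weights, $\mathbb E[\Psi(u,z)\mid\theta]\le z^{\mathsf T}Hz\le p/16$.

For each exceptional $i$, use the symmetry of $T$ to choose $z_i\in T$ with $y_i\langle x_i,z_i\rangle<-5t'$. Put

$$G_i=\{u\in V:\ \min_j\zeta_j\ge2\kappa,\ \ \Psi(u,z_i)\le p/4,\ \ |\langle x_i,u\rangle|\le4t'\}.$$

Each of the three requirements fails with conditional probability at most $1/4$. Hence $\int_{G_i}f\ge M_+/4$. Cauchy–Schwarz and (9) give

$$\int_{G_i+z_i}f\ \int_{G_i-z_i}f\ \ge\ \Big(\int_{G_i}\sqrt{f(u+z_i)f(u-z_i)}\,du\Big)^2\ \ge\ e^{-p/4}\,\frac{M_+^2}{16}.$$

The second factor on the left is at most $M_++M_-\le11M_+$. So the set $F_i=G_i+z_i$ satisfies

$$\int_{F_i}f\ge e^{-p/4}M_+/176.\tag{10}$$

Every $v\in F_i$ has $y_i\langle x_i,v\rangle<-t'\le-t$. In particular, $F_i\subset K\setminus V$.

These sets have limited overlap. Suppose that $v=u+z_i$, with $u\in G_i$, also belongs to $F_l$. Since $y_l\langle x_l,u\rangle>0$ and $y_l\langle x_l,v\rangle<-t$, we have $|\langle x_l,z_i\rangle|>t$. The last summand of $H$ permits at most $p/16$ such indices $l$, including $l=i$.

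We may therefore sum (10) over the exceptional indices and bound the total by $(p/16)M_-$. By (a), their number is at most $220\,\delta pe^{p/4}$. This is zero if $\delta=0$. Otherwise, $p\le4e^{p/4}$ and $e^p\le n/\delta$ give

$$220\,\delta pe^{p/4}\le880\,\delta e^{p/2}\le880\sqrt{n\delta}\le k.$$

*4. Polarity.* Let $J$ consist of the indices in $I'$ that are not exceptional. Then $|J|\ge L-3k\ge m+2k$, and $x_i\in5t'T^\circ$ for $i\in J$. The polar $T^\circ$ is contained in the sum of the polars of the two sets that define $T$. Thus

$$x_i=\sum_ja_{ij}h_j+H^{1/2}g_i,\qquad\sum_j|a_{ij}|\le\frac{5t'}\kappa,\qquad|g_i|\le\frac{20t'}{\sqrt p}.$$

Apply Proposition 5 to the vectors $e_1,\dots,e_n$ and $x_i/t$ $(i\in I)$ with weight one, and the vectors $q_j$ with weights $\omega_j$. Under the original law $\gamma(\cdot\mid V)$, the first absolute moments of these linear forms sum to at most $n+L+m\lesssim n$, by (8) and $\mathbb E|u|^2=n$. Condition (c) controls the weights. Finally, $\sum_jh_jh_j^{\mathsf T}\preceq H$ because $D_j\ge1$. Using $t'\lesssim t$, (4) and (3), we conclude that

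$$\gamma(V)^{2/k}\lesssim\frac{t^2(\ln^3n+n/p)}{n^2}\lesssim\frac{t^2}{np}\lesssim4^{-\Lambda}.\qquad■$$

The splitting in step 4 into an $\ell_1$ part and an $\ell_2$ part parallels the description of the tails of Rademacher sums by Montgomery-Smith (1990).

## 7. Comparison with the Counting Bound

**Proof of Theorem 1** Only the lower bound remains. Suppose first that $N\le2^{n^{1/4}}$. Pad an optimal learner so that every run makes exactly $m=Q+1$ queries. If $m>L-5k$, then $m>k(\Lambda-5)$ by (2). Otherwise Propositions 6 and 7 apply, as follows.

For a hard guarantee, at most $2^m$ cones of the form (7) cover almost all of $\mathbb R^n$. Proposition 6 gives $2^m(\Lambda^C2^{-\Lambda})^k\ge1$.

For a guarantee in probability, draw $u$ from $\gamma$ and fix the learner's randomness so that the failure probability is at most $\delta$. Each leaf has a cone $K$ and, up to a null set, a subcone $V$ on which its output is correct. Summing over the leaves,

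$$\sum\gamma(K\setminus V)\le\delta,\qquad\sum\gamma(V)\ge\frac12.$$

Leaves with $\gamma(K\setminus V)>4\delta\gamma(V)$ contribute at most $1/4$ to the second sum, and there are none if $\delta=0$. Proposition 7 applies to the others and gives $2^m(\Lambda^C2^{-\Lambda})^k\ge1/4$.

In every case $Q\ge k(\Lambda-C\ln\Lambda)-3$. Since $k\ge\Lambda$, (2) gives $k\Lambda\ge(1-1/\Lambda)\min\{N,n\Lambda\}$, and the claim follows.

Now let $N>2^{n^{1/4}}$. The number of open cells of a pool in general position is (Cover, 1965)

$$\mathcal N=2\sum_{j=0}^{n-1}\binom{N-1}{j}\ge2(N/n)^{n-1}.$$

Choose a cell uniformly, and choose $u$ with a density inside it. A leaf is exactly correct on at most one cell, so a guarantee in probability requires $2^Q\ge\mathcal N/2$. A labeling is within $r$ errors of at most $(N+1)^r$ cells, so a hard guarantee requires $2^Q\ge\mathcal N/(N+1)^r$. In both cases

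$$Q\ge(n-1)\log_2(N/n)-n^{0.9}\log_2(N+1)\ge(1-Cn^{-1/10})\,n\log_2N.$$

As $\Lambda\le\log_2N$, this completes the proof. ■

**Three pool sizes.** The table gives the leading terms as $n\to\infty$ when all labels are required. The number $a>1$ is fixed.

| Pool size $N$ | Counting bound $\log_2\mathcal N$ | $Q$ for $\delta=1/2$ | $Q$ with no failure |
|---|---|---|---|
| $an$ | at most $n\log_2(ea)$ | $an$ | $an$ |
| $\frac12n\log_2n$ | $n\log_2\log_2n$ | $\frac32n\log_2\log_2n$ | $\frac12n\log_2n$ |
| $n^a$ | $(a-1)\,n\log_2n$ | $(a-1)\,n\log_2n$ | $(a-\frac12)\,n\log_2n$ |

Since $a$ can be arbitrarily large, the first row rules out a general upper bound of order $\log\mathcal N$, even for randomized learners. In the second row, a hard guarantee costs a factor of order $\log n/\log\log n$ more than either the counting bound or a guarantee with $\delta=1/2$.

**Relation to linear decision trees.** The lower bounds also hold if a query reports whether $\langle x,u\rangle$ is positive, zero or negative, because zero answers have probability zero in the proof. For $r=0$ we have $\Lambda=\log_2(N/\sqrt n)\ge\frac12\log_2N$. Hence, for all $N\ge n\ge n_0$, some arrangement of $N$ hyperplanes in $\mathbb R^n$ requires deterministic depth

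$$\Omega(\min\{N,\ n\log N\}).$$

The same bound holds for merely deciding whether $u$ lies on one of the hyperplanes. Indeed, every open leaf of a correct deterministic tree for that problem lies within a single cell.

## 8. Conclusion

For a uniformly random pool, the guarantee adds $\frac n2\log_2p$ to the leading term $n\log_2(N/n)$, until the total reaches the size of the pool. The parameter $p$ is about $\ln n$ at constant confidence and rises to $n$ for a hard, error-free bound. Coordinate bisection followed by a few direct queries, or else querying the whole pool, is optimal to first order throughout this range.

The result is asymptotic, and the convergence is slow when $\delta$ is constant and $N$ is close to $n$. The matching upper bound is proved for random pools only. We have not treated learners that combine a positive failure probability with a positive number of permitted errors. It also remains open to construct explicit pools with the same lower bound.

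## Appendix A.

This appendix proves Proposition 2. General position holds almost surely. Outside an event of probability $e^{-N/2}$ we have $\|X\|\le3\sqrt N$, and we use this bound for (R2) and (R3).

**Property (R1).** There are at most $e^{n\lambda}$ sets of $n$ rows. Each has norm exceeding $2\sqrt n+2\sqrt{n\lambda}$ with probability at most $e^{-2n\lambda}$. So (R1) fails with probability at most $e^{-n}$.

**Property (R2).** Take a net of the sphere with mesh $\eta=\frac13\tau\sqrt{n/N}$ and at most $(3/\eta)^n\le e^{4n\lambda}$ points. Put $\ell=\lceil6n\sqrt\lambda\rceil$. For a net point $w'$, the probability that at least $\ell$ indices satisfy $|\langle x_i,w'\rangle|\le2\tau$ is at most

$$\Big(\frac{2eN\tau}{\ell}\Big)^{\ell}\le e^{-\ell\sqrt\lambda}\le e^{-6n\lambda}.$$

Except with probability $e^{-2n}$, this happens at no net point. If $|w-w'|\le\eta$, at most $9N\eta^2/\tau^2=n$ indices satisfy $|\langle x_i,w-w'\rangle|>\tau$. The count for a unit vector $w$ is thus at most $\ell-1+n\le7n\sqrt\lambda$.

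**Property (R3).** Let $|w|=1$. All $N$ numbers have sum at most $\sqrt N\|X\|\le3N$, so the $L$ smallest have sum at most $3L$. This suffices if $L\ge N/5$.

For $6n\lambda\le L<N/5$, take a net with mesh $\eta=(L/N)^{3/2}$ and at most $e^{3n\lambda/2}\le e^{L/4}$ points. For a net point $w'$, the number of indices with $|\langle x_i,w'\rangle|\le5L/N$ is binomial with mean at least $3L$. By Chernoff's bound, it is less than $L$ with probability at most $e^{-2L/3}$. Summing over net points and over $L$ gives failure probability at most $e^{-2n}$. For $w$ within $\eta$ of $w'$, any $L$ of these indices satisfy

$$\sum|\langle x_i,w\rangle|\le\frac{5L^2}N+3\eta\sqrt{NL}=\frac{8L^2}N.$$

**Property (R4).** Fix $k$. There are at most $(N+1)^{n^{1.3}}\le e^{n^{1.55}}$ choices of $J$ and at most $n^{1.3}$ choices of $m$. Each $B$ is a sum of at most $k^2/\ln n$ signed matrix units, so it has at most

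$$(2n^{2.6}+1)^{k^2/\ln n}\le e^{3k^2}$$

possible values. Since $k^2\ge n^{1.8}$, there are at most $e^{4k^2}$ choices in total.

For each choice, take a matrix $P$ with $2k$ orthonormal rows and $PB=0$. This is possible because $|J|\ge m+2k$. Then $G=PZ$ does not depend on $Y$. It is a standard Gaussian $2k\times k$ matrix, and $Z^{\mathsf T}Z\succeq G^{\mathsf T}G$.

By Gram–Schmidt orthogonalization, $\det(G^{\mathsf T}G)$ is a product of independent chi-square variables with $2k,\dots,k+1$ degrees of freedom. Each stochastically dominates $\chi_k^2$, and Stirling's formula gives

$$\mathbb E(\chi_k^2)^{-k/4}=2^{-k/4}\frac{\Gamma(k/4)}{\Gamma(k/2)}\le(C/k)^{k/4}.$$

By Markov's inequality,

$$\mathbb P\big(\det(G^{\mathsf T}G)<(c_0k)^k\big)\le(Cc_0)^{k^2/4}\le e^{-5k^2}$$

for a sufficiently small $c_0$. A union bound over all choices and all $k$ gives failure probability at most $e^{-n}$.

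The failure probabilities add up to at most $e^{-n/2}+2e^{-n}+2e^{-2n}\le e^{-n/3}$. ■

## Appendix B.

For reference, we state the standard facts used above.

**Gaussian matrices and nets.** A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+s$, except with probability $e^{-s^2/2}$ (Davidson and Szarek, 2001). For $0<\eta\le1$, comparison of volumes gives an $\eta$-net of $S^{n-1}$ with at most $(3/\eta)^n$ points.

**Log-concavity.** A Gaussian law conditioned on a convex set is log-concave. So are its one-dimensional marginals and their survival functions. A log-concave random variable is at least its mean with probability at least $1/e$ (see Lovász and Vempala, 2007).

If $s>0$ is log-concave with mean one, interpolation between $0$ and $1$ gives $\mathbb P(s\ge a)\ge e^{-a}$ for $0\le a\le1$. Hence $\mathbb P(s<a)\le a$, and

$$\mathbb Es^{-1/2}\le1+\int_1^\infty v^{-2}\,dv=2.$$

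**Polarity.** The polar of $T$ is $T^\circ=\{x:\langle x,z\rangle\le1\text{ for all }z\in T\}$. The polar of $\{z:\max_j|\langle h_j,z\rangle|\le1\}$ is the convex hull of the vectors $\pm h_j$. The polar of $\{z:z^{\mathsf T}Hz\le1\}$ is the image of the unit ball under $H^{1/2}$. For two closed convex neighborhoods of the origin, the polar of the intersection is the convex hull of the two polars, which is contained in their sum.

**Singular values.** The product of the $k$ largest singular values of a matrix is the norm of its $k$th exterior power. It is therefore submultiplicative and does not increase when columns are deleted. By the inequality of arithmetic and geometric means, its square for a matrix $W$ is at most $(\|W\|_F^2/k)^k$.
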